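\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof for Specification-Free\\ Causal Inference in Large Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deaner, Hsiang and Zeleneev show that, in a nonparametric factor model, kernel smoothing over a pseudo-distance between pre-treatment histories recovers counterfactual means and propensity scores at nearly the rate available with observed factors. We give a short proof of this theorem, with the same assumptions, estimators, bandwidths and rate. The proof does not establish consistency of the pseudo-distance, cover the latent space, or show that the kernel denominators concentrate. Its only probability inequalities are Markov's inequality and the union bound. It applies unchanged to the cross-fitted estimators, and it shows that a logarithmic number of reference units suffices for the pseudo-distance. We also include the standard argument for asymptotic normality of the doubly robust estimator.

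\bigskip
\noindent\textbf{Keywords:} nonlinear factor models, pseudo-distance, kernel regression, treatment effects
\end{abstract}

\section{Introduction}\label{sec:intro}

When units select into treatment on the basis of unobserved characteristics, a long record of their earlier outcomes can reveal which units are comparable. \citet{DHZ}, henceforth DHZ, develop this idea for the model
\[
Y_{i,t}(0)=\mu^{(0)}(\alpha_i,\lambda_t)+u_{i,t},
\]
in which the function $\mu^{(0)}$, the unit factors $\alpha_i\in\mathbb R^{d_\alpha}$ and the time factors $\lambda_t$ are all unknown. They regard units $i$ and $j$ as close if their pre-treatment histories have similar inner products with the history of every third unit, and they average over close units using a kernel with bandwidth $h$. Their main theorem bounds the resulting errors in the counterfactual means and propensity scores, uniformly over $N$ units, by
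\[
O_p\Big(h+\sqrt{\log(N)/(Nh^{d_\alpha})}\Big).
\]
Their second theorem turns such rates into inference on the average treatment effect on the treated (ATT).

The original proof approximates sample objects by population objects. It shows that the pseudo-distance $\hat d_{i,j}$ is within $o_p(h)$ of a population version $d_{i,j}$. This takes an intermediate noiseless distance, two rounds of Bernstein's inequality over triples of units, and a covering of the latent space. It then proves upper and lower concentration bounds for the number of neighbors of each unit. These are used to bound the numerator of the estimator and, together with Lipschitz continuity of the kernel, to replace $\hat d_{i,j}$ by $d_{i,j}$ in the denominator.

Two observations make most of these steps unnecessary.

First, \emph{a randomly drawn third unit separates any given pair with probability bounded away from zero.} Let $f_{i,j}(\beta)$ be the expected difference of inner products obtained from a third unit with factor $\beta$. The Lipschitz constant of $f_{i,j}$ is at most a multiple of $\|\alpha_i-\alpha_j\|$, and its supremum norm is at least a multiple of $\|\alpha_i-\alpha_j\|$. Hence $|f_{i,j}|$ is comparable to its supremum on a ball of \emph{fixed} radius, however close the two units are. The sample only needs to hit that ball once. There is no covering argument, and no need for $\hat d_{i,j}$ to approximate $d_{i,j}$.

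Second, \emph{the denominator can be left in the exponent.} If a weighted average has weights in $[0,1]$ with total $S$, its noise exceeds $x$ with conditional probability at most $2e^{-cx^2S}$. Here $S$ is at least a multiple of a binomial count, and the Laplace transform of a binomial variable is explicit. Taking one expectation therefore replaces the concentration of neighbor counts, the perturbation of the kernel, and the separate analysis of numerator and denominator.

Beyond these observations, we need only a routine tail bound for the inner product of two histories.

\bigskip
\noindent\textbf{Related literature} The model, the estimators and both theorems are due to DHZ; the contribution here is the proof of the first theorem. The pseudo-distance, and its analysis through concentration of inner products between distinct units, come from \citet{ZLZ}. They use a third unit at a vanishing distance from a target point and incur an additive error, as DHZ do. Recent extensions of the method include \citet{SunZhang}, on sampled networks, and \citet{Zhang}, on dynamic panels.

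Two other papers are close to our argument. \citet[Assumption~4.1 and Theorem~4.1]{Feng} analyzes nearest-neighbor matching under a high-level two-sided comparison between a noiseless distance and the latent distance. He gives his own sufficient conditions for the pseudo-distance and notes the implied rate for local averages with scalar factors. The idea of using such a comparison is thus not ours; Lemma~\ref{lem:weights} supplies a brief derivation from the assumptions of DHZ.\footnote{We have not examined the proofs in Feng's online supplement, which may overlap with this step.} \citet{GKBD} show that the Nadaraya--Watson estimator keeps its mean-squared rate when the distances are perturbed by a small multiple of the bandwidth.

The remaining ingredients are classical. Bounding a kernel between two indicators, and averaging a conditional bound over a binomial count, are familiar from mean-squared analyses of local averages \citep{GKKW}. Tail bounds of the form $\exp(-cNh^{d}x^2)$ with observed regressors appear in \citet{AT}. Lemma~\ref{lem:inner} is the usual calculation for products of sub-Gaussian variables \citep[Chapter~2]{Vershynin}, written out in full. The proof of Theorem~\ref{thm:normal} condenses the cross-fitting argument of \citet{CCDDHNR} and DHZ, and we claim no new idea there.

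\bigskip
Section~\ref{sec:setup} recalls the model and estimators, and Section~\ref{sec:theory} states the results. Appendix~\ref{app} contains complete proofs.

\section{Setup and Estimators}\label{sec:setup}

\subsection{Setup}

We keep the notation and the numbering of assumptions in DHZ. The data are outcomes $Y_{i,t}$ and treatment indicators $w_{i,t}\in\{0,1\}$ for $i\in[N]=\{1,\dots,N\}$ and $t\le T$, with $w_{i,t}=0$ for $t\le T_0$. The untreated potential outcomes and the treatments satisfy
\begin{align*}
Y_{i,t}(0)&=\mu^{(0)}(\alpha_i,\lambda_t)+u_{i,t}, & \E[u_{i,t}\mid\alpha_i,\lambda_t]&=0,\\
w_{i,t}&=p_t(\alpha_i)+\epsilon_{i,t}, & \E[\epsilon_{i,t}\mid\alpha_i,\lambda_t]&=0.
\end{align*}

\begin{assu}[No anticipation/spillovers]\label{a1}
$Y_{i,t}=Y_{i,t}(0)$ on the event $w_{i,t}=0$.
\end{assu}

\begin{assu}[Latent unconfoundedness]\label{a2}
Given $(\alpha_i,\lambda_t)$, the variables $Y_{i,t}(0)$ and $w_{i,t}$ are independent.
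\end{assu}

\begin{assu}[Conditional cross-sectional independence]\label{a3}
Whenever $i\ne j$, both $Y_{i,t}(0)\indep Y_{j,t}(0)\mid\alpha_i,\alpha_j,\lambda_t$ and $Y_{i,t}(0)\indep\alpha_j\mid\alpha_i,\lambda_t$.
\end{assu}

Write $\mu^{(0)}_{i,t}=\mu^{(0)}(\alpha_i,\lambda_t)$, $p_{i,t}=p_t(\alpha_i)$ and $\E_t[\,\cdot\,]=\E[\,\cdot\mid\lambda_t]$. The causal parameter is $\ATT_t=\E_t[Y_{i,t}-Y_{i,t}(0)\mid w_{i,t}=1]$ for a period $t>T_0$, which may vary with $N$.

\subsection{Estimators}

To treat the full-sample and cross-fitted estimators together, fix a training set $\J\subset[N]$. For $i\in[N]$ and $j\in\J$, define
\begin{equation}\label{eq:dhat}
\hat g_{k,i}=\frac1{T_0}\sum_{s=1}^{T_0}Y_{k,s}Y_{i,s},\qquad
\hat d_{i,j}=\max_{k\in\J\setminus\{i,j\}}|\hat g_{k,i}-\hat g_{k,j}|,\qquad
K_{i,j}=K(\hat d_{i,j}/h),
\end{equation}
where $K$ is a kernel and $h$ is a deterministic bandwidth. The first-stage estimators are
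\begin{equation}\label{eq:est}
\hat\mu^{(0)}_{i,t}=\frac{\sum_{j\in\J}K_{i,j}(1-w_{j,t})Y_{j,t}}{\sum_{j\in\J}K_{i,j}(1-w_{j,t})},
\qquad
\hat p_{i,t}=\frac{\sum_{j\in\J}K_{i,j}w_{j,t}}{\sum_{j\in\J}K_{i,j}}.
\end{equation}
A ratio with zero denominator is read as zero. The full-sample estimators of DHZ have $\J=[N]$.

For cross-fitting, split $[N]$ into folds $\mathcal I_1,\dots,\mathcal I_{\mathcal K}$ independently of the sample, and use $\J=[N]\setminus\mathcal I_\ell$ for the units $i\in\mathcal I_\ell$. With these estimates and $N_{1,t}=\sum_iw_{i,t}$, the doubly robust estimator is
\begin{equation}\label{eq:att}
\widehat{\ATT}_t=\frac1{N_{1,t}}\sum_{i=1}^N\hat\phi_{i,t},\qquad
\hat\phi_{i,t}=Y_{i,t}w_{i,t}-\frac{(1-w_{i,t})Y_{i,t}\hat p_{i,t}+(w_{i,t}-\hat p_{i,t})\hat\mu^{(0)}_{i,t}}{1-\hat p_{i,t}}.
\end{equation}
Let $\phi_{i,t}$ be the same expression evaluated at $\mu^{(0)}_{i,t}$ and $p_{i,t}$.

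\section{Large Sample Theory}\label{sec:theory}

\subsection{First-stage rates of convergence}

Let $\bar\pi_{T_0}$ be the average of the laws of $\lambda_1,\dots,\lambda_{T_0}$, and put
\[
g(\alpha,\alpha')=\int\mu^{(0)}(\alpha,\lambda)\,\mu^{(0)}(\alpha',\lambda)\,d\bar\pi_{T_0}(\lambda).
\]
The constants in the next assumption do not depend on $N$, $T_0$, $i$ or $t$.

\begin{assu}[Model and latent factors]\label{a4}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The variables $\alpha_1,\dots,\alpha_N,\lambda_1,\dots,\lambda_T$ are mutually independent. The $\alpha_i$ share a law with support $\mathcal A\subset\mathbb R^{d_\alpha}$. For positive constants $\underline c,\bar c,\bar\eta$,
\[
\underline c\,\eta^{d_\alpha}\le\P(\|\alpha_i-\alpha\|\le\eta)\le\bar c\,\eta^{d_\alpha}
\qquad(\alpha\in\mathcal A,\ 0<\eta\le\bar\eta).
\]
\item For $t>T_0$, almost surely $p_{i,t}\in[\underline c,1-\underline c]$.
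\item For a constant $\delta>0$ and all real $\theta$,
$\E[e^{\theta u_{i,t}}\mid\{\alpha_j\}_j,\{\lambda_s\}_s,\{w_{j,t}\}_j]\le e^{\delta\theta^2}$. Moreover,
\[
(u_{i,t},\epsilon_{i,t})\indep
\big(\{\alpha_j,u_{j,s},\epsilon_{j,s}\}_{j\ne i,\,s\le t},\ \{u_{i,s}\}_{s<t},\ \{\lambda_s\}_{s\ne t}\big)
\ \big|\ \alpha_i,\lambda_t.
\]
\item For a constant $L>0$, we have $|\mu^{(0)}|\le L$, and $\mu^{(0)}(\cdot,\lambda)$ and $p_t$ are $L$-Lipschitz on $\mathcal A$. Here $\lambda$ ranges over the supports of the time factors.
\item The kernel $K:[0,\infty)\to[0,\infty)$ is bounded, Lipschitz and compactly supported, with $K(0)>0$.
\item For constants $c_1,c_2>0$, all large $T_0$ and all $\alpha,\alpha'\in\mathcal A$,
\[
\sup_{\beta\in\mathcal A}|g(\beta,\alpha)-g(\beta,\alpha')|
\ \ge\ c_2\big\|\mu^{(0)}(\alpha,\cdot)-\mu^{(0)}(\alpha',\cdot)\big\|_{L^2(\bar\pi_{T_0})}
\ \ge\ c_2\sqrt{c_1}\,\|\alpha-\alpha'\|.
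\]
\end{enumerate}
\end{assu}

\begin{thm}[Rates of convergence]\label{thm:rates}
Let Assumptions \ref{a1}--\ref{a4} hold, let $|\J|/N$ be bounded away from zero, and suppose that
\[
h\to0,\qquad\frac1h\sqrt{\frac{\log N}{T_0}}\to0,\qquad\frac{\log N}{Nh^{d_\alpha}}\to0.
\]
Then, for $t>T_0$, the estimators \eqref{eq:est} satisfy
\[
\max_{i\in[N]}\big|\hat\mu^{(0)}_{i,t}-\mu^{(0)}_{i,t}\big|
+\max_{i\in[N]}\big|\hat p_{i,t}-p_{i,t}\big|
=O_p\Bigg(h+\sqrt{\frac{\log N}{Nh^{d_\alpha}}}\Bigg).
\]
\end{thm}

The case $\J=[N]$ is Theorem~1 of DHZ. When $T_0$ is large enough to allow $h\asymp N^{-1/(d_\alpha+2)}$, it gives the rate of \citet{Stone} for Lipschitz regression up to a logarithm. The bounds in the proof depend on $\J$ only through its size. Applying them fold by fold therefore gives the same rate for the cross-fitted estimators in Theorem~\ref{thm:normal}.

\begin{remark}[Conditions that are not used]
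The proof does not invoke Assumption~\ref{a3} or the upper bound in Assumption~\ref{a4}(i). It uses the kernel only through \eqref{eq:box} below, so discontinuous kernels such as $\one\{z\le1\}$ are allowed.
\end{remark}

\begin{remark}[Few reference units suffice]
Restrict the maximum in \eqref{eq:dhat} to a prespecified set $\mathcal R$ of units. The only change in the proof is that the exponent in \eqref{eq:miss} becomes $|\mathcal R|-2$. Hence Theorem~\ref{thm:rates} holds with $|\mathcal R|=\lceil C\log N\rceil$ for a large enough constant $C$. Computing all the pseudo-distances then takes $O(N(N+T_0)\log N)$ operations, compared with $O(N^2(N+T_0))$ for direct computation with all units.

In this case the approximation $\max_{i,j}|\hat d_{i,j}-d_{i,j}|=o_p(h)$ behind the original proof can be false, where $d_{i,j}=\sup_\beta|g(\beta,\alpha_i)-g(\beta,\alpha_j)|$. Take $Y_{i,s}=\alpha_i\lambda_s$ with $\alpha_i$ uniform on $[-1,1]$ and $\lambda_s=\pm1$. Then $\hat d_{i,j}=d_{i,j}\max_{k\in\mathcal R\setminus\{i,j\}}|\alpha_k|$, so the largest error is of order $1/\log N$, far above $h=N^{-1/3}$.
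\end{remark}

\subsection{Asymptotic normality}

The next statement is Theorem~2 of DHZ. Define
\[
\psi_{i,t}=\frac{\phi_{i,t}-w_{i,t}\ATT_t}{\E_t[w_{i,t}]},\qquad V_t=\E_t[\psi_{i,t}^2].
\]

\begin{thm}[Asymptotic normality]\label{thm:normal}
Let Assumptions \ref{a1}--\ref{a4} hold and let $t>T_0$. Fix $\mathcal K\ge2$, and let each $|\mathcal I_\ell|/N$ have a positive limit. Suppose that the cross-fitted errors $\hat\mu^{(0)}_{i,t}-\mu^{(0)}_{i,t}$ and $\hat p_{i,t}-p_{i,t}$ are $o_p(1)$ and that their product is $o_p(N^{-1/2})$, all uniformly in $i\in[N]$. Then
\begin{equation}\label{eq:linear}
\sqrt N\,\widehat{\ATT}_t=\frac{\sqrt N}{N_{1,t}}\sum_{i=1}^N\phi_{i,t}+o_p(1).
\end{equation}
If also the $\psi_{i,t}$ are i.i.d.\ given $\lambda_t$, with $V_t\ge c$ and $\E|\psi_{i,t}|^{2+\rho}\le1/c$ for constants $c,\rho>0$, then
\[
\sqrt{N/V_t}\,\big(\widehat{\ATT}_t-\ATT_t\big)\overset{d}{\to}N(0,1).
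\]
\end{thm}

For $d_\alpha=1$, Theorem~\ref{thm:rates} supplies the first-stage conditions whenever
\[
\sqrt{\log(N)/T_0}+N^{-1/2}\log N\ \ll\ h\ \ll\ N^{-1/4}.
\]
Such a bandwidth exists if $\sqrt N\log(N)/T_0\to0$, which is the growth condition given by DHZ.

\appendix
\section{Proofs}\label{app}

Write $D_{i,j}=\|\alpha_i-\alpha_j\|$, $n=|\J|$ and $c_0=c_2\sqrt{c_1}$. We may assume that $\delta\ge1$, $h\le1$ and $N$ is large. Multiplying $K$ by a positive constant does not change the estimators, so by Assumption~\ref{a4}(v) we may also assume that
\begin{equation}\label{eq:box}
b\,\one\{z\le a\}\le K(z)\le\one\{z\le A\}
\end{equation}
for constants $a,b\in(0,1]$ and $A<\infty$. For $v,y>0$, Markov's inequality applied to $e^{\theta X}$ shows that
\begin{equation}\label{eq:chernoff}
\E e^{\theta X}\le e^{v\theta^2}\ \text{ for }\theta=\pm\frac{y}{2v}
\qquad\Longrightarrow\qquad
\P(|X|\ge y)\le2e^{-y^2/(4v)}.
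\end{equation}

Let $\F_s$ be generated by all the factors and all outcome residuals dated before $s$. By Assumption~\ref{a4}(iii), the law of $(u_{i,s},w_{i,s})$ given $\F_s$ and the other units' period-$s$ pairs is its law given $(\alpha_i,\lambda_s)$. By Assumption~\ref{a2}, this is a product law. We use two consequences.
\begin{enumerate}[label=(I\arabic*)]
\item Given $\F_s$, the $2N$ variables $u_{i,s},w_{i,s}$ are independent. Each $u_{i,s}$ and $\epsilon_{i,s}$ has conditional mean zero and conditional moment generating function at most $e^{\delta\theta^2}$. For $\epsilon_{i,s}\in[-1,1]$, this holds by convexity and $\cosh\theta\le e^{\theta^2/2}$.
\item Given $\alpha_1,\dots,\alpha_N$, the vectors $(\lambda_s,u_{1,s},\dots,u_{N,s})$ are independent over $s$. Indeed, the $\lambda_s$ are independent, and the law of the period-$s$ residuals given $\F_s$ involves no other period.
\end{enumerate}

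\subsection{Supporting Lemmas}

Both lemmas are stated under the hypotheses of Theorem~\ref{thm:rates}.

\begin{lemma}[Inner products]\label{lem:inner}
There is a constant $c>0$ such that, for $k\ne i$ and $0<y\le1$,
\[
\P\big(|\hat g_{k,i}-g(\alpha_k,\alpha_i)|\ge y\big)\le2e^{-cT_0y^2}.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\alpha_1,\dots,\alpha_N$. By (I1), $\E\hat g_{k,i}=g(\alpha_k,\alpha_i)$. By (I2), the centered variables $Z_s=(Y_{k,s}Y_{i,s}-\E[Y_{k,s}Y_{i,s}])/(16\delta)$, $s\le T_0$, are independent. They satisfy $16\delta|Z_s|\le3L^2+u_{k,s}^2+u_{i,s}^2$.

By \eqref{eq:chernoff}, each residual has $\P(e^{u^2/(8\delta)}\ge z)\le2z^{-2}$ for $z\ge1$, so $\E e^{u^2/(8\delta)}\le3$. Since $e^{(p+q)/2}\le(e^p+e^q)/2$, it follows that $\E e^{|Z_s|}\le M:=3e^{L^2}$. For $|\theta|\le1$, the exponential series gives $e^{\theta z}\le1+\theta z+\theta^2e^{|z|}$, and so
\[
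\E e^{\theta\sum_sZ_s}\le(1+M\theta^2)^{T_0}\le e^{MT_0\theta^2}.
\]
Apply \eqref{eq:chernoff} with $v=MT_0$ and threshold $T_0y/(16\delta)$, for which $|\theta|=y/(32\delta M)\le1$.
\end{proof}

\begin{lemma}[Kernel weights]\label{lem:weights}
There are constants $r\in(0,\bar\eta]$ and $R<\infty$ such that $\P(\mathcal E)\to1$, where $\mathcal E$ is the event that
\[
b\,\one\{D_{i,j}\le rh\}\le K_{i,j}\le\one\{D_{i,j}\le Rh\}\qquad\text{for all }i\in[N],\ j\in\J.
\]
\end{lemma}

\begin{proof}
For $\beta\in\mathcal A$, let
\[
f_{i,j}(\beta)=g(\beta,\alpha_i)-g(\beta,\alpha_j)
=\int\mu^{(0)}(\beta,\lambda)\big(\mu^{(0)}(\alpha_i,\lambda)-\mu^{(0)}(\alpha_j,\lambda)\big)\,d\bar\pi_{T_0}(\lambda).
\]
The bandwidth conditions force $T_0\to\infty$, so parts (iv) and (vi) of Assumption~\ref{a4} give
\[
c_0D_{i,j}\le\sup_\beta|f_{i,j}(\beta)|\le L^2D_{i,j},\qquad
|f_{i,j}(\beta)-f_{i,j}(\beta')|\le L^2D_{i,j}\|\beta-\beta'\|.
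\]
Given $\alpha_i$ and $\alpha_j$, choose a point of $\mathcal A$ where $|f_{i,j}|\ge\frac34c_0D_{i,j}$. Then $|f_{i,j}|\ge\frac12c_0D_{i,j}$ within distance $\eta_0=\min\{\bar\eta,c_0/(4L^2)\}$ of that point. Each other $\alpha_k$ falls in this ball independently, with probability at least $\underline c\eta_0^{d_\alpha}$. Hence, outside an event of probability at most
\begin{equation}\label{eq:miss}
N^2\big(1-\underline c\eta_0^{d_\alpha}\big)^{n-2}\to0,
\end{equation}
every pair $(i,j)$ has some $k\in\J\setminus\{i,j\}$ with $|f_{i,j}(\alpha_k)|\ge\frac12c_0D_{i,j}$.

By Lemma~\ref{lem:inner}, outside an event of probability at most $2N^2e^{-cT_0(ah/4)^2}\to0$, every $\hat g_{k,i}$ with $k\ne i$ is within $ah/4$ of $g(\alpha_k,\alpha_i)$. Outside both events, all pairs therefore satisfy
\[
\tfrac12c_0D_{i,j}-\tfrac12ah\ \le\ \hat d_{i,j}\ \le\ L^2D_{i,j}+\tfrac12ah.
\]
By \eqref{eq:box}, the lemma holds with $r=\min\{\bar\eta,a/(2L^2)\}$ and $R=(2A+a)/c_0$.
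\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

\begin{proof}
Let $(z_j,m_j,e_j)$ stand for $(1-w_{j,t},\mu^{(0)}_{j,t},u_{j,t})$ when estimating the mean, and for $(1,p_{j,t},\epsilon_{j,t})$ when estimating the propensity score. Put
\[
S_i=\sum_{j\in\J}K_{i,j}z_j,\qquad X_i=\sum_{j\in\J}K_{i,j}z_je_j.
\]
By Assumption~\ref{a1}, either estimator equals $\hat m_i=(\sum_{j\in\J}K_{i,j}z_jm_j+X_i)/S_i$. Let $0<x\le1$. On $\mathcal E$, every $j$ with positive weight has $|m_j-m_i|\le LRh$, so
\begin{equation}\label{eq:bias}
|X_i|<xS_i\qquad\Longrightarrow\qquad S_i>0\ \text{ and }\ |\hat m_i-m_i|\le LRh+x.
\end{equation}

Let $\mathcal G$ be generated by $\F_t$ and $z_1,\dots,z_N$. Because $t>T_0$, it determines $\mathcal E$ and the weights $K_{i,j}z_j$. These weights lie in $[0,1]$, so their squares sum to at most $S_i$, and (I1) gives $\E[e^{\theta X_i}\mid\mathcal G]\le e^{\delta S_i\theta^2}$. By \eqref{eq:chernoff},
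\[
\P\big(|X_i|\ge xS_i\mid\mathcal G\big)\le2e^{-x^2S_i/(4\delta)},
\]
which is trivially true also when $S_i=0$.

On $\mathcal E$, both estimators have $S_i\ge bB_i$, where
\[
B_i=\#\{j\in\J\setminus\{i\}:\ w_{j,t}=0,\ D_{i,j}\le rh\}.
\]
The pairs $(\alpha_j,w_{j,t})$ are i.i.d.\ by (I1). Given $\alpha_i$, the count $B_i$ is thus binomial with at least $n-1$ trials. By parts (i) and (ii) of Assumption~\ref{a4}, its success probability is at least $q=\underline c^2(rh)^{d_\alpha}$. Set $\tau=bx^2/(4\delta)\le1$, so that $1-e^{-\tau}\ge\tau/2$. Then
\[
\P\big(\mathcal E,\ |X_i|\ge xS_i\big)
\le2\,\E e^{-\tau B_i}
\le2\big(1-q(1-e^{-\tau})\big)^{n-1}
\le2e^{-(n-1)q\tau/2}
\le2e^{-\kappa Nh^{d_\alpha}x^2}
\]
for a constant $\kappa>0$.

Choose $x^2=2\log(N)/(\kappa Nh^{d_\alpha})$, which is at most one for large $N$. The last bound becomes $2/N^2$. By \eqref{eq:bias} and a union bound, $\max_i|\hat m_i-m_i|\le LRh+x$ with probability at least $\P(\mathcal E)-2/N$. This tends to one by Lemma~\ref{lem:weights}.
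\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}

\begin{proof}
Drop the subscript $t$ and the superscript $(0)$ on unit-level variables. Put $z_i=1-w_i$, $\omega_i=1/(1-p_i)$, $\hat\omega_i=1/(1-\hat p_i)$, $\Delta^\mu_i=\hat\mu_i-\mu_i$ and $\Delta^\omega_i=\hat\omega_i-\omega_i$. With probability tending to one, $\max_i\hat p_i\le1-\underline c/2$. On that event, $|\Delta^\omega_i|\le2\underline c^{-2}|\hat p_i-p_i|$, and checking the cases $w_i=0,1$ in \eqref{eq:att} gives
\[
\hat\phi_i=(1-z_i\hat\omega_i)(Y_i-\hat\mu_i),\qquad\phi_i=(1-z_i\omega_i)(Y_i-\mu_i).
\]
Since $1-z_i\omega_i=\omega_i\epsilon_i$ and $z_i(Y_i-\mu_i)=z_iu_i$, subtraction yields
\[
\hat\phi_i-\phi_i=z_i\Delta^\omega_i\Delta^\mu_i-\xi_i,\qquad
\xi_i:=\omega_i\epsilon_i\Delta^\mu_i+z_iu_i\Delta^\omega_i.
\]
The first term is uniformly $o_p(N^{-1/2})$ by hypothesis.

For the second term, fix a fold $\mathcal I_\ell$ and condition on the partition, on $\F_t$, and on $(u_j,w_j)$ for $j\notin\mathcal I_\ell$. This determines $\Delta^\mu_i$ and $\Delta^\omega_i$ for $i\in\mathcal I_\ell$. By (I1), the $\xi_i$ in this fold are conditionally independent and centered. The conditional variance of $N^{-1/2}\sum_{i\in\mathcal I_\ell}\xi_i$ is therefore at most a constant times $\max_i\{(\Delta^\mu_i)^2+(\Delta^\omega_i)^2\}=o_p(1)$. By Chebyshev's inequality and bounded convergence, this normalized sum is $o_p(1)$. Adding the $\mathcal K$ folds gives $\sum_i(\hat\phi_i-\phi_i)=o_p(\sqrt N)$. The $w_i$ are i.i.d.\ with mean $\bar p=\E_t[w_i]\ge\underline c$, so $N_{1,t}/(N\bar p)\to1$ in probability. This proves \eqref{eq:linear}, which we can rewrite as
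\begin{equation}\label{eq:clt}
\sqrt N\big(\widehat{\ATT}_t-\ATT_t\big)=\frac{N\bar p}{N_{1,t}}\cdot\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1).
\end{equation}

Assumption~\ref{a1} gives $\phi_i=w_i(Y_i-Y_i(0))+\omega_i\epsilon_iu_i$, so $\E_t[\psi_i]=0$ by (I1). Lyapunov's theorem \citep[Theorem~27.3]{Billingsley} says that the standardized sum of $N$ centered i.i.d.\ variables, whose law may depend on $N$, is asymptotically standard normal if their standardized absolute moment of order $2+\rho$ is $o(N^{\rho/2})$. Given $\lambda_t$, that moment is $\E_t|\psi_i|^{2+\rho}/V_t^{1+\rho/2}=O_p(1)$. Hence the conditional distribution function of $(NV_t)^{-1/2}\sum_i\psi_i$ converges in probability to the standard normal one at each point. Taking expectations removes the conditioning. Dividing \eqref{eq:clt} by $\sqrt{V_t}\ge\sqrt c$ completes the proof.
\end{proof}

\end{document}
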